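\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\sign}{\mathop{\rm sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Maximum capability of adaptive $\ell_\infty$ stabilization of minimum-phase SISO plants under perturbations of unknown memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how small the steady-state output of an unknown discrete-time minimum-phase plant with unit delay can be made when the memory of its coprime factor perturbations is unknown. Existing adaptive optimal controllers in the $\ell_1$ setting require a bound on this memory. We construct a single controller and find its worst-case performance exactly. It uses no information on the order, the coefficients, the memory, the disturbance bound $\delta^w$, or the gains $\delta^y,\delta^u$ of the output and control perturbations. For $\delta^u=0$ and $0<\delta^y<1$, its performance is $\delta^w/\min\{1/2,1-\delta^y\}$ under bounded memory perturbations. Under finite memory perturbations it is $\delta^w/(1/2-\delta^y)$ for $\delta^y<1/2$ and infinite otherwise. No deterministic causal controller guarantees smaller multiples of $\delta^w$ for all such plants, disturbance bounds and initial data. Thus, under bounded memory, adaptation costs at most a factor of two and is free exactly when $\delta^y\ge1/2$. Under finite memory, a guarantee that is uniform over the plants costs half of the robustness margin. For $\delta^u>0$ the same formulas hold after an explicit change of parameters. They cannot be improved for any plant by a controller that attains the known-plant optimum for all plants with $\delta^y=1/2$, $\delta^u=0$.
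\end{abstract}

\section{Introduction}

A basic question of adaptive control is whether ignorance of the plant must be paid for in the steady state. For minimum-phase plants under random disturbances it need not be: adaptive controllers attain the minimum variance of the known plant \cite{grc81,gc91}. Bounded deterministic disturbances and unmodelled dynamics make the question harder. They can destabilize standard algorithms \cite{rohrs85}, and they can mislead an estimator and then provoke a burst of the output. Lower bounds on such bursts were obtained in \cite{tsak97} for a wide class of estimation algorithms. Limitations that apply to all causal controllers are the subject of the theory of the maximum capability of feedback \cite{xg00}; see \cite{liu26} for recent results on stabilizability.

The natural framework for bounded disturbances is the $\ell_1$ theory of robust control \cite{kp91}. Its steady-state results were established by Khammash for perturbations with finite or fading memory \cite{kh95,kh97}. Sokolov observed that these models cannot be tested against a finite record of data, and replaced them by perturbations whose memory is bounded by a known number $\mu$ \cite{sok01a}. With $\mu$ known, a model that contradicts the data once can be discarded forever. Selecting the remaining model with the best value of the control criterion then yields the known-plant performance with any prescribed accuracy \cite{sok85,sok96,sok01b}. This selection is a linear-fractional program if only the output is perturbed \cite{sok21}. The paper \cite{sok22}, which is our starting point, extends the linear-fractional method to control perturbations under additional hypotheses on the closed loop trajectory. It interprets the result as the maximum capability of feedback, with respect to both the criterion and the admissible gains of perturbations.

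The optimality results for perturbed plants all rest on the knowledge of $\mu$, although $\mu$ describes precisely the dynamics that the designer has failed to model. They leave open whether this knowledge is needed by the method or by the problem, and what can be achieved without it. Other recent worst-case results concern different criteria. Finite mistake guarantees are obtained in \cite{ho21}, finite $\ell_2$ gains under misspecification in \cite{cghm21}, and exact solutions of quadratic minimax problems in \cite{ran26}. The exact minimax transient peak for a first-order plant with a known disturbance bound and no perturbations is found in \cite{ho26}. To our knowledge, the best steady-state performance under unknown memory has not been determined before.

The present paper makes the following contributions. They concern minimum-phase plants with unit delay and deterministic causal controllers.
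\begin{enumerate}
\item A single controller is constructed for plants of all orders. Its worst-case steady-state output is found in closed form for every plant, both for bounded memory of unknown length and for finite memory. No hypotheses on the closed loop trajectory are used.

\item For output perturbations of gain $\delta^y\in(0,1)$ and no control perturbations, this controller is minimax optimal. The least constant $C$ for which one controller guarantees $\limsup|y_t|\le C\delta^w$ for all plants and all disturbance bounds $\delta^w$ is shown below, next to its value for a known plant. The last entry is infinite for $\delta^y\ge1/2$.
\[
\begin{array}{c|c|c}
\text{known plant}&\text{unknown plant, bounded memory}&\text{unknown plant, finite memory}\\ \hline
\rule{0pt}{4ex}\dfrac1{1-\delta^y}&\dfrac1{\min\{1/2,\,1-\delta^y\}}&\dfrac1{1/2-\delta^y}
\end{array}
\]
The lower bounds also hold plant by plant. A controller that guarantees any finite $C$ cannot beat them even for one favoured plant.

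\item With control perturbations, the pair of bounds attained by our controller cannot be improved for one plant without being violated for another. The target of \cite{sok22} cannot be met for all plants, even up to a constant factor, if $\mu$ is unknown.
\end{enumerate}

The controller does not select a model. It intersects the output intervals predicted by a list of models, and chooses the input so that the resulting nested intervals are nested with a slowly shrinking target interval as well. Several ingredients are borrowed. Searching a countable dense list goes back to universal stabilization \cite{mar85}. The test inequalities are the objective inequalities of \cite{by92,sok22}. Intersecting intervals in a fixed order is familiar from adaptive estimation \cite{lep90,gn97}, and a factor of two is familiar from worst-case identification \cite{tdt93}. The lower bounds develop the classical bursting mechanism, in which the disturbance imitates a wrong model, with the help of pulse compression by pseudorandom sequences.

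Section \ref{ps} states the problem. Section \ref{non} describes the models that a disturbance can imitate. The controller is defined in Section \ref{ctl} and analysed in Section \ref{up}. The lower bounds are proved in Section \ref{low}. Section \ref{rec} gives a version with recursive estimates, Section \ref{ex} an example, and Section \ref{con} the conclusions.

\textit{Notation:}

\noindent
$|\varphi|$ -- the Euclidean norm of a vector $\varphi$.\\
$|x_s^t|=\sup_{s\le k\le t}|x_k|$ and $\|x\|_{ss}=\limsup_{t\to+\infty}|x_t|$ for a real sequence $x$.\\
$\|F\|=\sum_{k\ge0}|f_k|$ for a stable transfer function $F(\lambda)=\sum_{k\ge0}f_k\lambda^k$.\\
$(x)_+=\max\{x,0\}$; a positive number divided by zero is $+\infty$; $\sign0=1$.

\section{Problem statement}\label{ps}

\subsection{System description}

The plant is
\begin{equation}\label{plant}
a(q^{-1})y_{t+1}=b(q^{-1})u_t+v_{t+1},\qquad t=0,1,2,\ldots,
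\end{equation}
\[
a(\lambda)=1+a_1\lambda+\ldots+a_n\lambda^n,\qquad b(\lambda)=b_1+b_2\lambda+\ldots+b_m\lambda^{m-1}.
\]
Here $y_t$, $u_t$, $v_t$ are the real output, input and total disturbance, and $q^{-1}y_t=y_{t-1}$. With
\[
\xi=(a_1,\ldots,a_n,b_1,\ldots,b_m)^T,\qquad
\varphi_t=(-y_t,\ldots,-y_{t-n+1},u_t,\ldots,u_{t-m+1})^T,
\]
equation (\ref{plant}) reads $y_{t+1}=\xi^T\varphi_t+v_{t+1}$. We identify $\xi$ with the pair $(a,b)$. The initial data $y_k$, $k\le0$, and $u_k$, $k<0$, are arbitrary, with finitely many nonzero values.

\textbf{Assumption A1.} The polynomial $b$ has no zeros in the disk $|\lambda|\le1$. In particular, $b_1\ne0$. The set of all such $\xi$, of all orders, is denoted by $\mathcal M$.

\textbf{Assumption A2.} For some $\delta^w>0$, $\delta^y\ge0$, $\delta^u\ge0$ and positive integers $\mu_t$,
\begin{equation}\label{v}
|v_t|\le\delta^w+\delta^y|y_{t-\mu_t}^{t-1}|+\delta^u|u_{t-\mu_t}^{t-1}|\qquad\forall t\ge1 .
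\end{equation}
The perturbations have \emph{bounded memory} if $\mu_t$ is a constant $\mu$, and \emph{finite memory} if $t-\mu_t\to+\infty$.

\textbf{Assumption A3.} The orders $n,m$, the vector $\theta=(\xi,\delta^w,\delta^y,\delta^u)$ and the sequence $\mu_t$ are unknown.

The bounded memory model is that of \cite{sok22}. The finite memory model is the inequality form of that in \cite{kh95}: every past value is eventually forgotten, but no rate is prescribed.

A \emph{controller} $U$ is any sequence of maps $u_t=U_t(y_{-\infty}^t,u_{-\infty}^{t-1})$. We put
\[
J_b(U,\theta)=\sup\|y\|_{ss},
\]
where the supremum is over all initial data, all $\mu$, and all closed loop processes satisfying (\ref{v}) with $\mu_t\equiv\mu$. The criterion $J_f(U,\theta)$ is defined in the same way for finite memory. Clearly $J_b\le J_f$.

\subsection{Performance for known parameters}

If $\xi$ is known, the input defined by $\xi^T\varphi_t=0$ gives $y=v$. For both models of memory it guarantees \cite{kh97,sok22}
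\begin{equation}\label{J}
\|y\|_{ss}\le J(\theta):=\frac{\delta^w}{(1-\delta^y-\delta^u\|G\|)_+},\qquad G=\frac{a-1}{b}.
\end{equation}
This is the target of adaptive control in \cite{sok22}. On the other hand, the disturbance $v_{t+1}=(\delta^w+\delta^y|y_t|)\sign(\xi^T\varphi_t)$ gives $|y_{t+1}|\ge\delta^w+\delta^y|y_t|$. Hence every controller satisfies
\begin{equation}\label{triv}
J_b(U,\theta)\ge\delta^w/(1-\delta^y)_+ ,
\end{equation}
and $J(\theta)$ is the known-plant optimum when $\delta^u=0$.

\subsection{Problem formulation}

The problem is to find the best bounds on $J_b(U,\theta)$ and $J_f(U,\theta)$ that one controller can provide for all $\theta$. To state the answer, put
\[
F=\frac ab=\sum_{k\ge0}f_k\lambda^k,\qquad H=\frac1b=\sum_{k\ge0}h_k\lambda^k,\qquad
\beta=\delta^u\|H\|,\qquad\gamma=\delta^y+\delta^u\|F\|,
\]
\begin{equation}\label{B}
B_b(\theta)=\max\left\{\frac{2\delta^w}{(1-\beta)_+},\ \frac{\delta^w}{(1-\beta-\gamma)_+}\right\},\qquad
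B_f(\theta)=\frac{2\delta^w}{(1-\beta-2\gamma)_+}.
\end{equation}
For $\beta<1$ these are the formulas of the abstract with $\delta^w$ and $\delta^y$ replaced by $\delta^w/(1-\beta)$ and $\gamma/(1-\beta)$. Theorem \ref{thup} shows that both bounds are attained by one controller, and Theorem \ref{thlow} gives the converse.

Throughout the paper we define $v_t$ for $t\le0$ by (\ref{plant}) and write
\[
e_t=y_t-v_t=\xi^T\varphi_{t-1}.
\]
All sequences vanish in the remote past, and $f_0=h_0=1/b_1$. Therefore
\begin{equation}\label{inv}
u_{t}=\sum_{k\ge0}(f_ky_{t+1-k}-h_kv_{t+1-k})=h_0e_{t+1}+\sum_{k\ge1}(f_ky_{t+1-k}-h_kv_{t+1-k}).
\end{equation}

\section{Nonidentifiability under unknown memory}\label{non}

Let $p$ be a real polynomial with $p(0)=0$ and $|p(\lambda)|<1$ for $|\lambda|\le1$. Write $pv$ for $p(q^{-1})v$. The models
\begin{equation}\label{xis}
\xi_s=\big((1+sp)a,\ (1+sp)b\big),\qquad0\le s\le1,
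\end{equation}
form a segment in $\mathcal M$. A closed loop process of the plant $\xi$ with the disturbance $v$ is also a closed loop process of $\xi_s$, under the same controller, with the disturbance $v+s\,pv$.

For example, let $p=-\rho\lambda$ with $\rho$ slightly below one. The disturbance $v\equiv-1$ is then almost zero for $\xi_1$. A controller that works well for $\xi_1$ must eventually cancel it, and a subsequent change of sign of $v$ produces an output close to $2$. If $\mu$ is known, this event rules out the hypothesis that the plant is $\xi_1$ with small $\delta^w$. If $\mu$ is unknown, the event can be attributed to an old transient, and so it can be repeated.

\begin{proposition}\label{absorb}
Let $y_{-N_0}=u_{-N_0}=Q$ for some $N_0\ge1$, and let $|v_t|\le(\delta^y+\delta^u)Q$ for $t\ge1$. If the inequality in (\ref{v}) holds for all large $t$ with bounded (finite) memory, then it holds for all $t\ge1$ with bounded (finite) memory.
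\end{proposition}
\begin{proof}
If it holds for $t>t_1$, replace $\mu_t$ by $\max\{\mu_t,t_1+N_0\}$.
\end{proof}

The next statement provides a model $\xi_1$ in which an arbitrarily weak signal announces an arbitrary waveform of a given length.

\begin{proposition}\label{cue}
Let $S\in\mathbb N$, $A>0$ and $\sigma>0$. There exist positive integers $K$ and $P\ge K+S$, a polynomial $p$ as above, and vectors $c(g)\in[-\sigma,\sigma]^K$, $g\in[-A,A]^S$, with the following property. Divide the instants $t\ge1$ into consecutive \emph{blocks} of length $P$, and call the positions $K+1,\ldots,K+S$ of a block its \emph{window}. Suppose that $v_t=0$ for $-\deg p<t\le0$, and that in every block
\begin{itemize}
\item the first $K$ values of $v$ form a vector $c(g)$, where $g$ may depend on the block;
\item $|v_t|\le A$ in the window, and $v_t=0$ after the window.
\end{itemize}
Then $|(pv)_t-g_j|\le\sigma$ at the $j$-th instant of each window, and $|(pv)_t|\le\sigma$ at all other instants $t\ge1$.
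\end{proposition}
\begin{proof}
Put $\tau=\sigma/(SA)$ and $\alpha=\tau/2$. For every large $N$ there are signs $z_1,\ldots,z_N\in\{-1,1\}$, extended by zero to other indices, such that
\[
|\Gamma_k|\le\alpha N\quad(k\ne0),\qquad\Big|\sum_iz_i\lambda^i\Big|\le\alpha N\quad(|\lambda|=1),
\qquad\text{where }\Gamma_k=\sum_iz_iz_{i+k}.
\]
Indeed, take independent symmetric signs. For fixed $k\ne0$ the nonzero products $z_iz_{i+k}$ are again independent symmetric signs. By Hoeffding's inequality, each bound on $\Gamma_k$ fails with probability at most $2e^{-\alpha^2N/2}$. At a fixed point of the circle, the modulus of the polynomial exceeds $\alpha N/2$ with probability at most $4e^{-\alpha^2N/32}$. Its derivative is bounded by $N^2$, so it suffices to consider $O(N/\alpha)$ points. The total probability of failure tends to zero.

Take such an $N$ with $SA/(\tau N)\le\sigma/2$, and set $K=N+S$, $P=2K+S$,
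\[
p(\lambda)=\frac1{\tau N}\sum_{i=1}^Nz_i\lambda^{K-i},\qquad c(g)_t=\tau\sum_{j=1}^Sg_jz_{t-j}.
\]
Then $p(0)=0$, $|p|\le1/2$ on the disk by the maximum principle, and $|c(g)_t|\le\sigma$. Since $\deg p<K$, the response of $p$ to the values of $v$ in one block ends within this block. At position $t$ of the block, the response to $c(g)$ equals $N^{-1}\sum_jg_j\Gamma_{t-K-j}$. As $\Gamma_0=N$, it differs by at most $SA\alpha=\sigma/2$ from $g_j$ if $t=K+j$, and from zero if $t$ is outside the window. The response to the values in the window is at most $SA/(\tau N)\le\sigma/2$ in modulus.
\end{proof}

A block that begins with $c(g)$ is said to \emph{announce} $g$.

\section{Control by nested intervals}\label{ctl}

A \emph{test model} is a tuple $(\hat\xi,\hat\delta^w,\hat\delta^y,\hat\delta^u,\hat\mu)$. Here $\hat\xi$ is a rational coefficient vector of any orders, $\hat\delta^w,\hat\delta^y,\hat\delta^u$ are nonnegative rationals with $\hat\delta^u<|\hat b_1|$, and $\hat\mu\in\mathbb N\cup\{\infty\}$. For a tentative value $u$ of the input $u_t$, the model predicts that $y_{t+1}$ lies in
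\[
S_t(u)=[\hat y_t-r_t,\ \hat y_t+r_t],\qquad
\hat y_t=\hat\xi^T\varphi_t,\qquad
r_t=\hat\delta^w+\hat\delta^y|y_{t+1-\hat\mu}^t|+\hat\delta^u|u_{t+1-\hat\mu}^t| ,
\]
where $\varphi_t$ has the dimension of $\hat\xi$. Both $\hat y_t$ and $r_t$ depend continuously on $u$. The model is \emph{violated} at time $t$ if $y_{t+1}\notin S_t(u_t)$.

Fix a list, indexed by $i=0,1,2,\ldots$, in which every test model occurs infinitely often. Let $S^i_t(u)$ be the interval of the $i$-th entry. The index $i$ is \emph{active} at time $t$ if $i\le t$ and its model was not violated at the times $i,\ldots,t-1$. In particular, $i=t$ is active. For active $i$ put
\[
I^i_t(u)=\bigcap\{S^j_t(u)\ |\ j\le i,\ j\text{ is active at time }t\}.
\]
These intervals, some of which may be empty, are nested.

The target intervals are given by a slowly decaying envelope of the output. Put $\eta_t=1/(t+3)$, $L_0=1+|y_0|$ and
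\begin{equation}\label{L}
\bar l_t=(1-\eta_t)L_t,\qquad\underline l_t=(1-2\eta_t)L_t,\qquad L_{t+1}=\max\{\bar l_t,|y_{t+1}|\}.
\end{equation}
Thus $0<\underline l_t<\bar l_t$. The controller $U^*$ takes for $u_t$ the first rational $u$, in a fixed enumeration, such that
\begin{equation}\label{rule}
I^i_t(u)\subset(-\bar l_t,\bar l_t)\quad\text{or}\quad I^i_t(u)\supset[-\underline l_t,\underline l_t]\qquad\text{for every active }i.
\end{equation}

\begin{proposition}\label{exist}
For any past data, condition (\ref{rule}) holds on a nonempty open set of values $u$.
\end{proposition}
\begin{proof}
Let $A^+$ be the set of $u$ for which some nonempty $I=I^i_t(u)$ has $\max I\ge\bar l_t$ and $\min I\ge-\underline l_t$. Let $A^-$ be the set of $u$ for which some nonempty $I'=I^j_t(u)$ has $\min I'\le-\bar l_t$ and $\max I'\le\underline l_t$.

Both sets are finite unions of sets defined by nonstrict inequalities between continuous functions, so they are closed. They are disjoint, because otherwise $\max I\notin I'$ and $\min I'\notin I$, whereas $I$ and $I'$ are nested. They are nonempty. Indeed, $I^i_t=S^i_t$ for the least active index, and both endpoints of this interval tend to $\pm\infty$ as $\hat b_1u\to\pm\infty$, since $\hat\delta^u<|\hat b_1|$.

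The real line is connected, so the open complement of $A^+\cup A^-$ is nonempty. Take $u$ in it, and suppose that $I=I^i_t(u)$ is not contained in $(-\bar l_t,\bar l_t)$. If $\max I\ge\bar l_t$, then $\min I<-\underline l_t$. If $\min I\le-\bar l_t$, then $\max I>\underline l_t$. In both cases $I\supset[-\underline l_t,\underline l_t]$.
\end{proof}

Note that the argument does not involve the sign of $b_1$.

\begin{proposition}\label{dich}
Suppose that a test model is violated finitely many times along a process generated by $U^*$. Then, for all large $t$,
\begin{equation}\label{key}
L_{t+1}\le\max\{\bar l_t,\ 2r_t-\underline l_t\},\qquad|\hat y_t|\le L_t+r_t .
\end{equation}
\end{proposition}
\begin{proof}
Choose an index $i$ of this model that exceeds the time of its last violation. It is active at all times $t\ge i$. Each $j<i$ either becomes inactive forever or is never violated from time $j$ on. Hence $y_{t+1}\in I^i_t(u_t)$ for all large $t$. In the first case of (\ref{rule}) we get $|y_{t+1}|<\bar l_t$ and $|\hat y_t|\le\bar l_t+r_t$. In the second case $S^i_t(u_t)\supset[-\underline l_t,\underline l_t]$. Then $|\hat y_t|\le r_t-\underline l_t$ and $|y_{t+1}|\le2r_t-\underline l_t$.
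\end{proof}

The term $-\underline l_t$ in (\ref{key}) accounts for the threshold $1/2$. If $r_t\approx\delta^w+\delta^yL_t$, the possible burst is about $2\delta^w+(2\delta^y-1)L_t$. For $\delta^y<1/2$ it is largest when the output has been small. For $\delta^y\ge1/2$ it does not exceed the known-plant optimum as long as $L_t$ does not.

\section{Adaptive stabilization without a priori bounds}\label{up}

\begin{theorem}\label{thup}
For every $\theta$ with $\xi\in\mathcal M$, the controller $U^*$ satisfies
\[
J_b(U^*,\theta)\le B_b(\theta),\qquad J_f(U^*,\theta)\le B_f(\theta).
\]
Whenever the corresponding bound is finite, the input is bounded along every process.
\end{theorem}
\begin{proof}
Fix a closed loop process. We may assume that the relevant bound is finite. Then $\beta<1$, and so $\delta^u<|b_1|$.

\emph{Step 1: a test model close to the plant.} Choose $\mu\ge\max\{n,m\}$ such that (\ref{v}) holds with $\mu_t\equiv\mu$. In the finite memory case take $\mu=\infty$. For a small $\varepsilon>0$, choose a rational $\hat\xi$ of the same orders as $\xi$ with $\sum_k|\hat\xi_k-\xi_k|\le\varepsilon$. Choose rationals $\hat\delta^x\in[\delta^x+\varepsilon,\delta^x+2\varepsilon]$ for $x=w,y,u$, and let $\hat\mu=\mu$. This is a test model, and it is never violated. Put $\bar\delta^x=\delta^x+3\varepsilon$ and
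\[
D_{t}=\bar\delta^w+\bar\delta^y|y_{t-\mu}^{t-1}|+\bar\delta^u|u_{t-\mu}^{t-1}|\quad(t\ge1),\qquad D_t=|v_t|\quad(t\le0).
\]
Then $|v_t|\le D_t$ for all $t$, and $r_t+|e_{t+1}-\hat y_t|\le D_{t+1}$ for $t\ge0$. By Proposition \ref{dich}, for all large $t$,
\begin{align}
L_{t+1}&\le\max\{\bar l_t,\ 2D_{t+1}-\underline l_t\},\label{k1}\\
|e_{t+1}|&\le L_t+D_{t+1}.\label{k2}
\end{align}

\emph{Step 2: bounded memory.} Here $\beta+\gamma<1$. For $\rho<1$ close to one put
\[
\|F\|_\rho=\sum_k|f_k|\rho^{-k},\quad\|H\|_\rho=\sum_k|h_k|\rho^{-k},\quad
\bar\beta=\rho^{-\mu}\bar\delta^u\|H\|_\rho,\quad
\bar\gamma=\rho^{-\mu}(\bar\delta^y+\bar\delta^u\|F\|_\rho).
\]
The impulse responses decay exponentially, so $\bar\beta\to\beta$ and $\bar\gamma\to\gamma$ as $\varepsilon\to0$, $\rho\to1$. We may thus assume that
\[
\bar\beta<1,\qquad\delta_*:=\frac{\bar\gamma}{1-\bar\beta}+\varepsilon<1 .
\]
Define $\Lambda_t=L_t+\varepsilon$ and $W_t=\max_{s\le t}\rho^{t-s}D_s$. Since $\eta_t\to0$, we have $\Lambda_{t+1}\ge\rho\Lambda_t$ for all large $t$. Together with $\Lambda_t\ge\max\{|y_t|,\varepsilon\}$, this gives $|y_s|\le\rho^{s-t}\Lambda_t$ for all $s\le t$, once $t$ is large. Now (\ref{inv}) and (\ref{k2}) imply
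\begin{equation}\label{ub}
|u_t|\le\|F\|_\rho\Lambda_t+\|H\|_\rho W_{t+1}
\end{equation}
for all large $t$. Applying these estimates to the last $\mu$ outputs and inputs, we obtain
\[
D_{t+1}\le\bar\delta^w+\bar\gamma\Lambda_t+\bar\beta W_{t+1}
\]
for all $t\ge t_1$, with $t_1$ sufficiently large. Put $X_t=(\bar\delta^w+\bar\gamma\Lambda_t)/(1-\bar\beta)$. Since $W_{t+1}=\max\{\rho W_t,D_{t+1}\}$, the last inequality gives $W_{t+1}\le\max\{\rho W_t,X_t\}$. Also $X_{t+1}\ge\rho X_t$, so by induction
\[
W_{t+1}\le\max\{\rho^{t+1-t_1}W_{t_1},X_t\}.
\]
As $X_t\ge\bar\delta^w>0$, it follows that $D_{t+1}\le W_{t+1}\le X_t$ for all large $t$. Substitute this into (\ref{k1}). Once $\eta_t\le\varepsilon$, we get
\[
L_{t+1}\le\max\{(1-\eta_t)L_t,\ \psi(L_t)\},\qquad
\psi(L)=2w_*+(2\delta_*-1)L,\qquad w_*=\frac{\bar\delta^w+\bar\gamma\varepsilon}{1-\bar\beta}.
\]
Take any $Y>\max\{2w_*,w_*/(1-\delta_*)\}$. The function $\psi$ is affine, with $\psi(0)<Y$ and $\psi(Y)<Y$. Hence $L_t\le Y$ implies $L_{t+1}\le Y$ for large $t$. For $L>Y$ we have $\psi(L)/L\le\psi(Y)/Y<1$, so $L_t>Y$ implies $L_{t+1}\le(1-\eta_t)L_t$ for large $t$. Since $\sum\eta_t=\infty$, eventually $|y_t|\le L_t\le Y$. The input is bounded by (\ref{ub}). Letting $\varepsilon\to0$ and $\rho\to1$ gives $\|y\|_{ss}\le B_b(\theta)$.

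\emph{Step 3: finite memory.} Here $\beta+2\gamma<1$. We first prove boundedness. Put $\bar\beta=\bar\delta^u\|H\|$ and $\bar\gamma=\bar\delta^y+\bar\delta^u\|F\|$, with $\varepsilon$ so small that $\bar\beta+2\bar\gamma<1$. Let (\ref{k1}) and (\ref{k2}) hold for $t\ge t_1$. Choose $W\ge\bar\delta^w/(1-\bar\beta-2\bar\gamma)$ so large that
\begin{equation}\label{ind}
L_t\le2W,\qquad|y_{-\infty}^t|\le2W,\qquad|v_{-\infty}^t|\le W,\qquad|u_{-\infty}^{t-1}|\le(2\|F\|+\|H\|)W
\end{equation}
for $t=t_1$. Suppose that (\ref{ind}) holds for some $t\ge t_1$, and put $W'=\max\{W,D_{t+1}\}$. By (\ref{inv}) and (\ref{k2}), $|u_t|\le2\|F\|W+\|H\|W'$. Therefore
\[
D_{t+1}\le\bar\delta^w+2\bar\gamma W+\bar\beta W'\le(1-\bar\beta)W+\bar\beta W',
\]
which forces $W'=W$. In view of (\ref{k1}), the inequalities (\ref{ind}) hold for $t+1$. Thus $y$, $u$ and $v$ are bounded.

Let $V=\|v\|_{ss}$, and take any rational $\hat\delta^w>V$. Since the regressors are bounded, a test model $(\hat\xi,\hat\delta^w,0,0,1)$ with $\hat\xi$ close enough to $\xi$ is violated finitely many times. By Proposition \ref{dich}, $L_{t+1}\le\max\{(1-\eta_t)L_t,2\hat\delta^w\}$ for large $t$. Hence $\|y\|_{ss}\le2V$, and (\ref{inv}) gives $\|u\|_{ss}\le(2\|F\|+\|H\|)V$. Finally, $t-\mu_t\to+\infty$ implies
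\begin{equation}\label{ss}
V\le\delta^w+\delta^y\|y\|_{ss}+\delta^u\|u\|_{ss}.
\end{equation}
So $V\le\delta^w+(\beta+2\gamma)V$ and $\|y\|_{ss}\le2V\le B_f(\theta)$.
\end{proof}

\textit{Remark 1.} The proof of the bound $B_f$ uses only (\ref{v}) with $\mu_t=\infty$, and (\ref{ss}) for bounded processes. It therefore also covers linear fading memory perturbations, that is, strictly causal linear operators of gains $\delta^y$, $\delta^u$ that map sequences tending to zero to sequences tending to zero. To get (\ref{ss}) for them, split $y$ and $u$ into a finite head and a tail.

\section{Optimality of the bounds}\label{low}

A controller designed for one particular $\xi$ attains $J(\theta)$ for it. A lower bound for each $\theta$ therefore needs a condition saying that the controller works for other plants too. We use the following one, which involves only bounded memory and no control perturbations:
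\begin{equation}\label{hyp}
J_b\big(U,(\xi,\delta^w,d,0)\big)\le C\delta^w\qquad\forall\xi\in\mathcal M,\quad\forall\delta^w>0 .
\end{equation}
For $d=1/2$ and $C=2$ it says that $U$ attains the known-plant optimum whenever $\delta^y=1/2$ and $\delta^u=0$. By Theorem \ref{thup}, $U^*$ has this property.

\begin{theorem}\label{thlow}
Let $U$ be any controller, and let $\theta$ be any parameter vector with $\xi\in\mathcal M$.

1) If (\ref{hyp}) holds for some $d>0$ and $C<\infty$, then
\[
J_b(U,\theta)\ge\max\left\{\frac{2\delta^w}{(1-\beta)_+},\frac{\delta^w}{(1-\delta^y)_+}\right\},\qquad
J_f(U,\theta)\ge\frac{2\delta^w}{(1-\beta-2\delta^y)_+}.
\]
For $\delta^u=0$ the right-hand sides equal $B_b(\theta)$ and $B_f(\theta)$.

2) If (\ref{hyp}) holds with $d=1/2$ and $C=2$, then $J_b(U,\theta)\ge B_b(\theta)$ and $J_f(U,\theta)\ge B_f(\theta)$.
\end{theorem}
\begin{proof}
\emph{Common construction.} We construct $v$ recursively for the plant $\xi$ under the controller $U$. The value $e_t$ is determined before $v_t$, so $v_t$ may depend on it, and then $y_t=e_t+v_t$. In each case below we fix numbers $D>\varepsilon\ge\sigma>0$ and an integer $T\ge1$ with
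\begin{equation}\label{T}
3D\sum_{k\ge T}(|f_k|+|h_k|)<\varepsilon .
\end{equation}
The disturbance has the block form of Proposition \ref{cue} with $S=T+1$. It remains to specify the announced vectors and the values of $v$ in the windows. Outside the windows, $|v_t|\le\sigma$ and $|v_t+s(pv)_t|\le2\sigma$ for all $s\in[0,1]$.

We shall always have $|v_t|\le5D$ for $t\ge1$. The initial data are zero except for $y_{-N_0}=u_{-N_0}=Q$, where $N_0>\deg p+n+m$. Then $v_t=0$ for $-\deg p<t\le0$, as Proposition \ref{cue} requires, and $|v_t+s(pv)_t|\le5D(1+\|p\|)$ for $t\ge1$. Choose $Q$ so that $dQ\ge5D(1+\|p\|)$ and, if $\delta^y+\delta^u>0$, so that $(\delta^y+\delta^u)Q\ge5D$. By Proposition \ref{absorb}, it suffices to check (\ref{v}) for large $t$, both for the vectors $(\xi_s,\cdot\,,d,0)$ and, if $\delta^y+\delta^u>0$, for $\theta$.

Put $f^*_j=\sign f_{T-j}$ and $h^*_j=\sign h_{T-j}$ for $j=1,\ldots,T$. For $L,x\in[0,3D]$, say that a block \emph{realizes} $(L,x)$ if
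\[
|y_t-Lf^*_j|\le\varepsilon,\qquad v_t=-xh^*_j
\]
at the $j$-th instant $t$ of its window, for all $j\le T$. Suppose that $\|y\|_{ss}\le3D$ and $\|v\|_{ss}\le3D$. Then, in every sufficiently late block that realizes $(L,x)$, the $T$-th instant $t$ of the window satisfies
\begin{equation}\label{exc}
u_{t-1}\ge L\|F\|+x\|H\|-c_0\varepsilon,\qquad c_0=\|F\|+2 .
\end{equation}
Indeed, by (\ref{T}), the first $T$ terms of the first sum in (\ref{inv}) add up to at least $L\|F\|+x\|H\|-\varepsilon\|F\|-\varepsilon$. The remaining terms add up to less than $\varepsilon$ in modulus for large $t$.

\smallskip
\emph{Statement 1.} In view of (\ref{triv}), only the bounds with the numerator $2\delta^w$ need a proof. Fix any $D>0$ such that $\omega>0$, where
\[
\omega=\delta^w+\beta D-D\quad\text{(bounded memory)},\qquad
\omega=\delta^w+(\beta+2\delta^y)D-D\quad\text{(finite memory)}.
\]
Put $\omega'=\min\{\omega,\delta^w\}/2$. Take $\varepsilon<\min\{D,\delta^w\}$ with $(\delta^y+c_0\delta^u)\varepsilon\le\omega'$, take $\sigma\le\varepsilon$ with $3C\sigma<\varepsilon$, and let $A=D$. It suffices to produce an admissible process with $\|y\|_{ss}\ge2D-\varepsilon$.

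Each block has an amplitude $x$. For finite memory, $x=D$. For bounded memory,
\[
x=\min\{D,\ \delta^w+\delta^u\bar u\},
\]
where $\bar u$ is the maximum of $|u_t|$ over the preceding block, and $\bar u=0$ for the first block. The block announces $g=(xh^*_1,\ldots,xh^*_T,x)$, and $v_t=-g_j$ at the first $T$ instants of the window. At its last instant $t$, call the block \emph{successful} if
\begin{itemize}
\item $x=D$ and $e_t\ge D-\varepsilon$;
\item some earlier input in the block is at least $D\|H\|-c_0\varepsilon$.
\end{itemize}
In a successful block set $v_t=D$, so that $y_t\ge2D-\varepsilon$. Otherwise set $v_t=-x$.

We claim that infinitely many blocks are successful. If not, then $|v_t+(pv)_t|\le2\sigma$ for all large $t$ by Proposition \ref{cue}. The process is thus admissible for $(\xi_1,2\sigma,d,0)$ with bounded memory, and (\ref{hyp}) gives $\|y\|_{ss}\le2C\sigma<\varepsilon$. Every late block then realizes $(0,x)$ and has $e_t=y_t+x\ge x-\varepsilon$ at the last instant of its window. By (\ref{exc}), every late block with $x=D$ is successful. For finite memory this is a contradiction. For bounded memory, (\ref{exc}) also shows that a late block of amplitude $x$ is followed by one of amplitude at least
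\[
\min\{D,\ \delta^w+\beta x-c_0\delta^u\varepsilon\}\ge\min\{D,\ x+\omega'\}.
\]
Here we used that the affine function $\delta^w+\beta x-x$ is at least $2\omega'$ at both ends of $[0,D]$. So $x=D$ in all late blocks, which is again a contradiction. The claim follows, and $\|y\|_{ss}\ge2D-\varepsilon$.

It remains to check (\ref{v}) for $\theta$. In each block $|v_t|\le x$. For bounded memory this gives (\ref{v}) for all $t\ge1$ with $\mu=2P$. For finite memory with $\delta^y=\delta^u=0$ we have $D<\delta^w$. In the remaining case let $t-\mu_t$ be the first instant of the last successful block completed before $t$. Then $t-\mu_t\to+\infty$, and for large $t$ the right-hand side of (\ref{v}) is at least
\[
\delta^w+\delta^y(2D-\varepsilon)+\delta^u(D\|H\|-c_0\varepsilon)\ge D .
\]

\smallskip
\emph{Statement 2.} By statement 1 we may assume that $\delta^u>0$. We use the following \emph{steering rule} of level $L\in\{D,2D\}$. Put
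\[
g_j=Lf^*_j+Dh^*_j\quad(j\le T),\qquad g_{T+1}=0.
\]
At the $j$-th instant $t$ of the window, $j\le T$, set
\begin{equation}\label{steer}
v_t=\begin{cases}-Dh^*_j,&\text{if }|e_t-g_j|\le\varepsilon,\\ -g_j+L\sign(e_t-g_j),&\text{otherwise.}\end{cases}
\end{equation}
The second case is called a \emph{penalty}; it gives $|y_t|>L+\varepsilon$. A block without penalties realizes $(L,D)$. In both cases of (\ref{steer}) we have $|v_t+g_j|=L$ and $|v_t|\le5D$.

\emph{Bounded memory.} Fix any $D>0$ with $D<\delta^w+(\beta+\gamma)D$, and then $\varepsilon<D$ such that
\begin{equation}\label{gb}
D\le\delta^w+(\beta+\gamma)D-c_0\delta^u\varepsilon .
\end{equation}
Let $\sigma=\varepsilon/20$ and $A=5D$. Every block announces $g$ and follows the steering rule of level $L=D$. At the last instant of the window set $v_t=D\sign e_t$, so that $|y_t|\ge D$.

By Proposition \ref{cue}, $|v_t+(pv)_t|\le D+\sigma$ for all $t\ge1$. Since every block contains an output of modulus at least $D$, inequality (\ref{v}) holds for $(\xi_1,D/2+\sigma,1/2,0)$ with $\mu=2P$ from the second block on. Hence (\ref{hyp}) gives $\|y\|_{ss}\le D+2\sigma<D+\varepsilon$, and there are finitely many penalties. All late blocks therefore realize $(D,D)$ and have $|v_t|\le D$. By (\ref{exc}) and (\ref{gb}), inequality (\ref{v}) holds for $\theta$ with $\mu=2P$ for all large $t$. Thus $J_b(U,\theta)\ge D$, and so $J_b(U,\theta)\ge\delta^w/(1-\beta-\gamma)_+$. With statement 1 this gives $J_b(U,\theta)\ge B_b(\theta)$.

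\emph{Finite memory.} Fix any $D>0$ with $D<\delta^w+(\beta+2\gamma)D$, and then $\varepsilon<D$ such that
\begin{equation}\label{gf}
D\le\delta^w+(\beta+2\gamma)D-(\delta^y+c_0\delta^u)\varepsilon .
\end{equation}
Let $\sigma=\varepsilon/20$, $s=\sigma/(D+\sigma)$ and $A=5D/s$. There are two kinds of blocks.
\begin{itemize}
\item A \emph{trial} block announces $(0,\ldots,0,D)$ and has $v_t=0$ at the first $T$ instants of its window. It is successful if $e_t\ge D-5\sigma$ at the last instant. In this case set $v_t=D$, so that $y_t\ge2D-5\sigma$. Otherwise set $v_t=-D$.
\item A \emph{steering} block announces $g/s$, follows the steering rule of level $L=2D$, and has $v_t=0$ at the last instant of its window.
\end{itemize}
Each successful trial block is followed by one steering block. All other blocks are trial blocks.

If there were finitely many successful trials, the process would be admissible for $(\xi_1,2\sigma,1/2,0)$ with bounded memory. Then (\ref{hyp}) would give $\|y\|_{ss}\le4\sigma$. Hence $e_t=y_t+D>D-5\sigma$ at the last instant of every late window, a contradiction. So there are infinitely many steering blocks.

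Now consider the model $\xi_s$. In a trial block,
\[
|v_t+s(pv)_t|\le D+s(D+\sigma)=D+\sigma .
\]
In a steering block,
\[
|v_t+s(pv)_t|\le2D+\sigma\le(D+4\sigma)+\tfrac12(2D-5\sigma),
\]
and the preceding block contains an output of at least $2D-5\sigma$. The process is therefore admissible for $(\xi_s,D+4\sigma,1/2,0)$ with $\mu=2P$. By (\ref{hyp}), $\|y\|_{ss}\le2D+8\sigma<2D+\varepsilon$, so there are finitely many penalties.

Thus $|v_t|\le D$ for large $t$, and all late steering blocks realize $(2D,D)$. Each of them contains an output of modulus at least $2D-\varepsilon$ and, by (\ref{exc}), an input of at least $2D\|F\|+D\|H\|-c_0\varepsilon$. Let $t-\mu_t$ be the first instant of the last steering block completed before $t$. Then $t-\mu_t\to+\infty$, and (\ref{gf}) gives (\ref{v}) for $\theta$ for all large $t$. Hence $J_f(U,\theta)\ge2D-\varepsilon$. Letting $\varepsilon\to0$ and taking the supremum over $D$ completes the proof.
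\end{proof}

\begin{corollary}\label{cor}
1) For $0<\delta^y<1$,
\[
\min_U\sup_{\xi\in\mathcal M,\ \delta^w>0}\frac{J_b(U,(\xi,\delta^w,\delta^y,0))}{\delta^w}=\frac1{\min\{1/2,1-\delta^y\}},
\]
\[
\min_U\sup_{\xi\in\mathcal M,\ \delta^w>0}\frac{J_f(U,(\xi,\delta^w,\delta^y,0))}{\delta^w}=\frac1{(1/2-\delta^y)_+}.
\]

2) If $J_b(U,\theta)\le B_b(\theta)$ and $J_f(U,\theta)\le B_f(\theta)$ for all $\theta$, then both inequalities are equalities for all $\theta$. In particular, this is so for $U^*$.

3) For no controller $U$ and no $\kappa<\infty$ does $J_b(U,\theta)\le\kappa J(\theta)$ hold for all $\theta$.
\end{corollary}
\begin{proof}
In statement 1 the upper bounds come from Theorem \ref{thup}. If either supremum is finite for some $U$, then (\ref{hyp}) holds with $d=\delta^y$, and the first part of Theorem \ref{thlow} applies. In statement 2, condition (\ref{hyp}) holds with $d=1/2$ and $C=2$. In statement 3 it would hold with $d=1/2$ and $C=2\kappa$. But for $a=b=1$, $\delta^y=0$ and $\delta^u=1$ we have $J(\theta)=\delta^w$ and $\beta=1$, so that $J_b(U,\theta)=\infty$.
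\end{proof}

\textit{Remark 2.} The lower bounds are caused by the unknown memory and persist when the order is known. To come within a given distance of a bound (or above a given level, if the bound is infinite), the proof uses (\ref{hyp}) for at most two models on one segment (\ref{xis}). This segment does not depend on $U$. It is a polytope of minimum-phase models, as assumed in \cite{sok22}, and all its models have the same transfer function. The inequalities deduced from (\ref{hyp}) in statement 2 have slack, so at a given distance a constant $C$ slightly above $2$ also suffices. The segment does depend on the distance. We do not claim that (\ref{B}) is optimal for each fixed polytope.

\textit{Remark 3.} An unknown order alone also forces the factor $2$, if the controller cannot read the outputs before time $0$. Let such a controller satisfy (\ref{hyp}) with $d=0$, and let $\delta^y=\delta^u=0$. Run the construction of statement 1 with $Q=0$. We may assume that $y$ is bounded. If the last success occurs before $t_1$, put $v'=v+pv$ and add a term $\epsilon\lambda^{n'}$ to the polynomial $(1+p)a$ of $\xi_1$, where $n'>t_1+n+\deg p$, $\epsilon>0$ and $\epsilon\sup_t|y_t|\le\sigma$. Give this plant the initial values $y_{t-n'}=-v'_t/\epsilon$ for $1\le t\le t_1$. The controller sees the same data, and the new disturbance is at most $3\sigma$ for all $t\ge1$. Thus $\|y\|_{ss}\le3C\sigma<\varepsilon$, and the same contradiction gives $J_b(U,\theta)\ge2\delta^w$.

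\textit{Remark 4.} An infinite value of $J_b$ or $J_f$ means that no steady-state bound is common to all initial data and admissible disturbances. It does not assert that an individual trajectory diverges.

\section{Recursive estimation}\label{rec}

The list used by $U^*$ runs over all rational coefficient vectors. This enumeration can be replaced by finitely convergent estimation in the manner of Yakubovich \cite{by92}, with no loss when $\delta^u=0$.

An \emph{estimator} is specified by six scalars $(k,b_*,\hat\delta^w,\hat\delta^y,\hat\delta^u,\hat\mu)$. Here $k\in\mathbb N$, $b_*$ is a rational number with $|b_*|>\hat\delta^u$, and the other entries are as in a test model. Its interval is $S_t(u)$ with $\hat\xi$ replaced by a current estimate $\hat\xi_t\in\mathbb R^{2k}$ of orders $n=m=k$. The estimate lies in the halfspace $\Pi=\{\hat\xi\ |\ \hat b_1/b_*\ge1\}$ and starts from its point nearest to zero. It changes only at violations with $\varphi_t\ne0$. At the $j$-th such violation,
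\[
\hat\xi_{t+1}={\rm Pr}_\Pi\left(\hat\xi_t+\frac{\sign(y_{t+1}-\hat y_t)}{j}\,\frac{\varphi_t}{|\varphi_t|}\right),
\]
where ${\rm Pr}_\Pi$ is the Euclidean projection. List every estimator infinitely often. It is started at the time equal to its first index, and all its entries share one estimate. Let $U^r$ be the controller (\ref{rule}) for this list.

\begin{theorem}
Theorem \ref{thup} holds for $U^r$ with $\beta$ replaced in (\ref{B}) by $\delta^u(\|H\|+2/|b_1|)$. In particular, $U^r$ attains the minimax values of Corollary \ref{cor}.
\end{theorem}
\begin{proof}
Propositions \ref{exist} and \ref{dich} remain valid, because their proofs do not require $\hat\xi$ to be constant. Take $k=\max\{n,m\}$, pad $\xi$ with zeros, and choose $b_*$ so that $\xi\in\Pi$. Suppose that
\begin{equation}\label{margin}
|v_{t+1}|\le r_t-c|\varphi_t|\qquad\text{for some }c>0\text{ and all large }t.
\end{equation}
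At a late violation we have $\varphi_t\ne0$ and
\[
\sign(y_{t+1}-\hat y_t)\,(\xi-\hat\xi_t)^T\varphi_t\ge|y_{t+1}-\hat y_t|-|v_{t+1}|>c|\varphi_t| .
\]
Hence $|\hat\xi_{t+1}-\xi|^2\le|\hat\xi_t-\xi|^2-2c/j+1/j^2$, and the number of violations is finite.

The gains chosen in Step 1 of the proof of Theorem \ref{thup} satisfy (\ref{margin}), since they exceed the true gains by at least $\varepsilon$ and $\mu\ge k$. This gives (\ref{k1}). In place of (\ref{k2}) we use
\[
|e_{t+1}|\le|y_{t+1}|+|v_{t+1}|\le L_t+3D_{t+1}.
\]
The only effect is to add $2|h_0|$ to $\|H\|_\rho$ and $\|H\|$ in the estimates of $u_t$. The gains chosen at the end of Step 3 satisfy (\ref{margin}) because the regressors are bounded. The rest of the proof is unchanged.
\end{proof}

\section{Example}\label{ex}

For the unstable plant $y_{t+1}=2y_t+u_t+v_{t+1}$ we have $\|G\|=2$, $\|F\|=3$ and $\|H\|=1$. The table compares the known-plant bound (\ref{J}) with the exact worst-case performance of $U^*$ for $\delta^w=1$.
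\[
\begin{array}{cc|ccc}
\delta^y&\delta^u&J(\theta)&B_b(\theta)&B_f(\theta)\\ \hline
0.2&0&1.250&2.000&3.333\\
0.2&0.02&1.316&2.041&4.348\\
0.6&0&2.500&2.500&\infty\\
0.6&0.02&2.778&3.125&\infty
\end{array}
\]
The third row shows how differently the two models of memory behave. They give the same optimum for the known plant. With bounded memory, $U^*$ attains this optimum. With finite memory, no controller satisfying (\ref{hyp}) for some $d>0$ and $C<\infty$ has a finite steady-state bound.

\section{Conclusion}\label{con}

We have considered the steady-state regulation of unknown minimum-phase plants with unit delay when the memory of the perturbations is unknown. For output perturbations of gain $\delta^y\in(0,1)$, the minimax performance over all such plants has been found exactly. Bounded memory of unknown length raises the optimum to $2\delta^w$ if the known-plant optimum is smaller, and leaves it unchanged otherwise. Finite memory halves the range of gains for which a uniform guarantee exists. With control perturbations, the bounds (\ref{B}) are optimal for every plant among the controllers that are minimax optimal for bounded memory output perturbations. One controller attains all these bounds. The verifiability of the perturbation model, on which adaptive $\ell_1$-optimal control has relied, thus cannot be dropped without loss. Our results are asymptotic and give no estimate of the transients. The optimal performance for a given fixed polytope, for unknown delay, and for nonminimum-phase plants remains open.

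\end{document}
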